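# Defeating Blockwise p-Tampering: Extractors and Cryptography from Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Austrin et al. [4] and Mahloujifar and Mahmoody [27] showed that a virus which overwrites each bit, or each block, of randomness with independent probability $p$ can bias every efficient extractor and break every encryption scheme. Their viruses evaluate the function under attack, and [27] asked what viruses with fewer resources can do.

We answer this question with an equivalence. Consider viruses of arbitrary polynomial size whose parallel time is bounded by a polynomial fixed in advance. For every constant $0<p<1$, deterministic seedless extraction with negligible error is possible against such viruses if and only if polynomial-time functions can be mildly hard on average for circuits with the same resources. Under this assumption every cryptographic scheme can be made secure against $p$-tampering, with no setup or random oracle, although the virus reads everything. For long blocks, assuming one-way functions, the exact condition is that P cannot be parallelized in the worst case. We also characterize extraction against viruses of bounded size. Under subexponential assumptions, we extract even when the virus inspects each long block and replaces any 99% of them.

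## 1 Introduction

This paper asks when tampered randomness can be turned back into perfect randomness. In the $p$-tampering model of Austrin et al. [4], a virus watches a stream of random bits and may overwrite each one with independent probability $p$. Mahloujifar and Mahmoody [27] extended the model to blocks. They gave an efficient virus that biases any efficient balanced function $f$ by $\Omega(p)$, however its input is divided into blocks. This rules out seedless extraction, and it breaks encryption, commitments and zero knowledge. Thus the impossibility theorem of Santha and Vazirani [29] survives the restriction to polynomial-time adversaries.

**Bounded viruses.** These attacks evaluate $f$ whenever they tamper. A virus that must answer before the next block is consumed may not have time to do so. The second open question of [27, Sect. 6] concerns viruses whose resources do not suffice to compute $f$. It is conjectured there that such viruses cannot reach bias $\Omega(p)$ if they may not depend on $f$ or on the source.

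We allow the virus to depend on both, and restrict only its resources. For a constant $c$, a virus on $n$ bits is *$c$-fast* if each of its steps is a circuit of depth $n^c$ and arbitrary polynomial size. It is *$c$-small* if each step has size $n^c$. The defender knows $c$, but has no secret and no untampered seed. A fast virus may perform far more work than the defender.

### 1.1 Our Results

Our main result is a converse to the attack of [27]. If the virus can compute every efficient function on average, that attack succeeds. We show that a function it cannot compute is enough to stop all attacks.

**Theorem 1 (Informal).** *Fix $0<p<1$. The following are equivalent.*

1. *For every $c$, some polynomial-time deterministic extractor has negligible error against all $c$-fast bitwise $p$-tampering viruses.*
2. *For every $c$, some polynomial-time function cannot be computed on a $1-1/m$ fraction of its $m$-bit inputs by polynomial-size circuits of depth $m^c$.*

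Theorems 4 and 5 give the formal statements. The hard function needs no algebraic or cryptographic structure. The extractor can output $(1-p-\delta)N$ of $N$ bits, and it works for every partition into blocks of length at most $N^{1-\gamma}$ without knowing the partition (Corollary 1).

**Cryptography with tamperable randomness.** The extracted bits are statistically close to uniform given everything that happened before they were drawn. Hence every cryptographic scheme keeps its security when run on them (Corollary 2). Only the virus is restricted, and only while the blocks are arriving. The outside adversary keeps its full power.

**Worst-case hardness.** When the designer can choose long blocks, the exact assumption is a worst-case one. Call P *sequential* if some language in P requires depth $m^{\Omega(1)}$ for polynomial-size circuits.

**Theorem 2 (Informal).** *Assume one-way functions. Extraction from long blocks with negligible error against fast $p$-tampering viruses is possible if and only if P is sequential. Any superlogarithmic number of blocks suffices. If public-key encryption exists, the same condition characterizes public-key encryption secure against these viruses.*

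See Theorem 6. The $p$-resettable sources that Bentov, Gabizon and Zuckerman [9] use to model a blockchain are $p$-tampering sources. So the theorem also gives an unbiasable beacon in their model against fast adversaries.

**Small viruses.** Against $c$-small viruses, inverse-polynomial error is equivalent to mild average-case hardness for circuits of fixed polynomial size. It therefore follows from the Impagliazzo–Wigderson assumption (Corollary 3). Negligible error is equivalent to hardness with negligible correlation.

**Viruses that choose where to tamper.** An online polynomial-time adversary who chooses which blocks to replace can nearly fix any efficient balanced function with $O(\sqrt n)$ replacements [17]. Fast adversaries are much weaker.

**Theorem 3 (Informal).** *Assume the subexponential versions of one-way functions and of the sequentiality of P. For every $\delta>0$, one can extract with negligible error from $n$ long blocks against fast viruses that see each block before deciding to replace it, and that replace up to $(1-\delta)n$ blocks.*

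See Theorem 7. We do not know whether the assumptions of this last theorem are necessary.

### 1.2 Ideas Behind Our Extractor

It is tempting to output a hard bit $F(x)$ of the stream. However, hardness on uniform inputs says little about tampered inputs, which can be almost disjoint from uniform ones. Also, biasing $F$ may be easier than computing it.

We read the stream as a matrix $A$ with logarithmically many rows, a matrix $B$, and a vector $y$, all over $\mathbb F_2$. For a hard function $G$, the output is

$$y^{\mathsf T}BK,\qquad\text{where } K=\big(G(s^{\mathsf T}A)\big)_{s}$$

lists the values of $G$ on all linear combinations of the rows of $A$. The proof turns a biasing virus into a circuit for $G$, working backwards through the three parts.

**From bias to a guess.** The last few bits of $y$ have few large Fourier coefficients, for any $p<1$. If the output is biased, the last few coordinates of $BK$ index one of them. By rerunning the virus on those bits, we guess these coordinates far better than at random.

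**From a guess to the key.** A guess for part of $BK$ predicts $\langle z,K\rangle$ for combinations $z$ of the corresponding rows of $B$. The Goldreich–Levin algorithm [19] needs to choose $z$, whereas $B$ is influenced by the virus. We therefore pick the combination at random and rerun the virus on each column until the desired bit of $z$ appears. We call this *steering*. A virus can bias a few combinations of a column but not most of them, so the steered execution is close to a real one.

**From the key to the hard function.** Steering also plants a challenge as $s^{\mathsf T}A$. Here we show that every execution keeps at least half of its probability, which is what permits negligible error. The other entries of $K$ may be correlated with the challenge in any way. The reduction never computes them, and simply recovers all of $K$.

All reruns are made in parallel. The depth of the reduction is thus essentially that of one execution of the virus, however small the bias is.

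### 1.3 Further Related Work and Models

**Samplable sources.** Trevisan and Vadhan [30] introduced seedless extraction from efficiently samplable sources under hardness assumptions. The latest constructions are by Oh and Shaltiel [28] and by Ball, Chattopadhyay, Gurumukhani, Shaltiel and Zhao [5]. They handle general samplers of fixed polynomial size, including many that our results do not cover. Their error is constant or inverse-polynomial. They assume hardness for nondeterministic or stronger circuits [5], or make an incomparable assumption [28].

For online sources we obtain necessary and sufficient assumptions, negligible error, and security against samplers larger than the extractor. The barrier to negligible error in [3] concerns reductions from hardness for circuits of fixed size, and does not apply to hardness for fast circuits.

**Delay functions and coin flipping.** Using a slow function to defeat the last contributor to a beacon is a known idea [25, 11], usually analyzed with a random oracle. The work closest in spirit to ours is by Bonneau, Bünz, Christ and Efron [12] and by Ball, Christ, Dodis and Garg [6]. Together they show that fair coin flipping with a dishonest majority is equivalent to delay functions. That setting has an honest party whose messages all arrive intact. Under $p$-tampering there is no such party, and in the bitwise case no string of superlogarithmic length is likely to arrive intact.

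The non-interactive protocol of [18] has honest parties hide values in time-lock puzzles, while our virus sees all honest randomness. Tampering in bounded parallel time was studied for non-malleable codes in [15].

**Unbounded online adversaries.** These can prevent extraction, although somewhere-extraction and condensing remain possible in many cases [2, 14, 16].

**Borrowed techniques.** Rejection sampling on a hash of each block comes from steganography [21]. Lemma 8 is a version of known worst-case to average-case reductions for sequential computation [1, 10]. It uses the pseudorandomness of the garbled circuits of [8], observed in [13]. Lemma 7 is a special case of the attack of [27]. The proof of Theorem 7 combines complexity leveraging with the extractor of [7]; hardness and somewhere-random sources were combined earlier in [24].

## 2 Preliminaries

We write $\lg$ for the base-2 logarithm. The *bias* of a bit $Z$ is $|\mathbb E(-1)^Z|$. For a random variable $Y$ on $\mathbb F_2^d$, let $\widehat Y(a)=\mathbb E(-1)^{\langle a,Y\rangle}$.

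**Circuits.** Circuits are nonuniform and have fan-in two. Size counts inputs and gates, and depth bounds are at least 1. A *randomized* circuit has extra inputs, its coins, drawn afresh at each evaluation from an arbitrary fixed distribution. The coins can always be fixed without lowering the average success probability. Parity, counting, and selecting the $j$-th marked item among $T$ items take polynomial size and depth $O(\lg T)$. Cryptographic assumptions are against nonuniform adversaries.

**Lemma 1 (Goldreich–Levin [19], in Rackoff's form).** *Let $K\in\mathbb F_2^L$ with $L\ge2$, and let $P$ be a randomized circuit with $\mathbb E(-1)^{P(z)+\langle z,K\rangle}\ge\rho$ for uniform $z$. A procedure depending only on $L$ and $\rho$ outputs $K$ with probability $\Omega(\rho^2/L)$. It makes $\mathrm{poly}(L/\rho)$ nonadaptive calls to $P$, and uses additional size $\mathrm{poly}(L/\rho)$ and depth $O(\lg(L/\rho))$.*

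**Lemma 2 ([20]).** *For every constant $\alpha>0$ there is a polynomial-time seeded extractor for $N$-bit sources of min-entropy $k$, with error $\varepsilon$, seed length $O(\lg(N/\varepsilon))$ and output length $(1-\alpha)k$.*

**Lemma 3 ([7]; see [26, Theorem 3.5]).** *Let $k=n^3$ and $\lg^{10}L<k\le L$. There is a polynomial-time function $\mathsf{SR}:\{0,1\}^L\times\{0,1\}^{n\times k}\to\{0,1\}$ with the following property. If $X$ has min-entropy at least $k$, $Y$ is independent of $X$, and some row of $Y$ is uniform, then*
$$\mathbb E_Y\big|\mathbb E_X(-1)^{\mathsf{SR}(X,Y)}\big|\le 2^{-k^{\Omega(1)}}.$$

Let $F^t(x_1,\dots,x_t)=(F(x_1),\dots,F(x_t))$. The next lemma is standard. We include its proof to account for depth.

**Lemma 4 (Direct product).** *Let $F:\{0,1\}^m\to\{0,1\}$, $0<\delta\le1/4$ and $\xi\ge2(1-\delta/2)^t$. Suppose a circuit of size $S$ and depth $D$ computes $F^t$ on a $\xi$ fraction of inputs. Then a circuit of size $S\cdot\mathrm{poly}(t/(\delta\xi))$ and depth $D+O(\lg(t/(\delta\xi)))$ computes $F$ on a $1-\delta$ fraction.*

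*Proof.* Call a distribution $H$ dense if $H(x)\le2^{-m}/\delta$ for all $x$. Impagliazzo's hard-core lemma [22] says the following. If, for every dense $H$, some circuit in a class agrees with $F$ with probability $1/2+\gamma$ under $H$, then a majority of $\mathrm{poly}(1/(\gamma\delta))$ such circuits computes $F$ on a $1-\delta$ fraction.

Fix a dense $H$ and write the uniform distribution as $\delta H+(1-\delta)H'$. Draw $x_1,\dots,x_t$ from this mixture. In hybrid $j$, label $x_i$ with a random bit if $i\le j$ and $x_i$ came from $H$, and with $F(x_i)$ otherwise. The given circuit outputs all the labels with probability at least $\xi$ in hybrid 0, and at most $(1-\delta/2)^t\le\xi/2$ in hybrid $t$.

Take adjacent hybrids with gap at least $\xi/2t$ and fix the other coordinates. This gives a test $T$ that, for $x\leftarrow H$, accepts $(x,F(x))$ with probability at least $\xi/2t$ more than it accepts $x$ with a random label. One of $T(x,1)$ and $1-T(x,0)$ then agrees with $F$ with probability at least $1/2+\xi/2t$ under $H$. ∎

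## 3 Bounded Viruses: Definitions and Main Results

**Definition 1 (Virus).** A *$p$-tampering virus* for a sequence of blocks of fixed lengths consists of an initial state and randomized circuits $V_1,V_2,\dots$. In step $i$, a uniform *fresh block* and an independent *flag*, equal to 1 with probability $p$, are drawn. The circuit $V_i$ receives both together with the state, and outputs a new state and a replacement block. The replacement is delivered if the flag is 1, and the fresh block otherwise. The virus has size $S$ and depth $D$ if every $V_i$ does.

The state can hold the whole history and arbitrary advice. The virus may decline to tamper, so tampering probabilities below $p$ are covered. Our main reduction applies to a wider class of sources.

**Definition 2 (Online source).** Let $0<\eta\le1/2$. An *online $\eta$-source* consists of a state $\sigma_0$ and randomized circuits $T_1,\dots,T_n$, which generate bits by $(x_i,\sigma_i)\leftarrow T_i(\sigma_{i-1})$. From every state, $x_i$ must take each value with probability at least $\eta$. Size and depth again refer to a single step.

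We may assume that the state records the bits generated so far. A source or virus restarted from any state is again a source or virus with the same bounds. We call this the *restart property*.

**Claim 1.** *Suppose all blocks have length at most $\ell$. Under a $p$-tampering virus of size $S$ and depth $D$, the delivered bits at positions $\ell,2\ell,\dots$ form an online $\frac{1-p}2$-source of size $O(\ell S)$ and depth $O(\ell D)$.*

*Proof.* Let $T_j$ process the blocks that begin at positions in $((j-1)\ell,j\ell]$. The last of them contains position $j\ell$. Whatever the state, this block is delivered fresh with probability $1-p$. ∎

A family of circuits, viruses or sources on $n$ bits is *$c$-fast* if it has polynomial size and depth at most $n^c$, and *$c$-small* if it has size at most $n^c$.

An extractor has *error $\varepsilon(n)$* against a class if, for every family in the class, its output has bias at most $\varepsilon(n)$ for all large $n$. It has *negligible error* if this bias is negligible for every family. By nonuniformity, one negligible bound then holds for all members of the class of a given polynomial size.

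**Definition 3 (Hardness).** A Boolean function $F$ is *mildly hard* for a class if every circuit family in the class errs on more than a $1/m$ fraction of $m$-bit inputs, for all large $m$. It is *strongly hard* if $|\mathbb E(-1)^{F(x)+C(x)}|$ is negligible for every family $C$ in the class.

### 3.1 Main Results: Extraction Is Equivalent to Hardness

**Theorem 4 (From biasing to computing).** *For every $\eta$ there is a constant $C$ such that the following holds. For every $G:\{0,1\}^M\to\{0,1\}^t$ and $k\ge1$, there is a Boolean function $\mathsf{Ext}$ on $n\le(2Mtk)^C$ bits, computable in polynomial time with oracle $G$. Suppose that $\mathsf{Ext}$ has bias at least $\varepsilon$ on an online $\eta$-source of size $S$ and depth $D$, and that $k\ge C\lg(n/\varepsilon)$. Then a circuit of size $S(n/\varepsilon)^C$ and depth $CnD$ computes $G$ on at least an $(\varepsilon/n)^C$ fraction of inputs.*

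**Theorem 5 (Characterization).** *Fix $0<p<1$ and a row of the table.*

| Row | Class | Hardness | Error |
|---|---|---|---|
| (a) | $c$-fast | mild | negligible |
| (b) | $c$-small | mild | $n^{-c}$ |
| (c) | $c$-small | strong | negligible |

*The following are equivalent.*

1. *For every $c$, some polynomial-time function has the stated hardness for the class.*
2. *For every $c$ and $\eta$, some deterministic polynomial-time extractor has the stated error against the online $\eta$-sources in the class.*
3. *For every $c$, some deterministic polynomial-time extractor has the stated error against the bitwise $p$-tampering viruses in the class.*

**Definition 4 (Sequentiality).** P is *sequential* if there are $\Pi\in\mathrm P$ and $\gamma>0$ such that every polynomial-size circuit family of depth $m^\gamma$ fails to decide $\Pi$ at all large lengths $m$. It is *subexponentially sequential* if this holds for size $2^{m^\gamma}$.

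For public-key bit encryption we use the following game. A polynomial-size adversary receives the public key and outputs two viruses, one for each plaintext. The plaintext is encrypted with coins tampered by its virus, and the adversary tries to guess it from the ciphertext. We consider perfectly correct schemes whose key, block and ciphertext lengths are determined by the security parameter $\kappa$.

**Theorem 6 (Long blocks).** *Fix $0<p<1$ and assume one-way functions. The following are equivalent.*

1. *P is sequential.*
2. *For every $c$ and every polynomial-time computable $k(\kappa)\le\kappa$ with $k=\omega(\lg\kappa)$, there is a deterministic $\mathrm{poly}(\kappa)$-time extractor on $3k$ blocks of polynomial length with negligible error against $p$-tampering viruses of polynomial size and depth $\kappa^c$.*

*If CPA-secure public-key encryption exists, they are also equivalent to:*

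3. *For every $c$, some public-key encryption scheme is secure against $p$-tampering viruses of polynomial size and depth $\kappa^c$.*

A *$(1-\delta)$-budget virus* on $n$ blocks is as in Definition 1, except that there are no flags. Instead, $V_i$ decides whether to replace the fresh block after seeing it. It must keep at least $\delta n$ blocks in every execution.

**Theorem 7 (Chosen positions).** *Assume that subexponentially secure one-way functions exist and that P is subexponentially sequential. For all constants $\delta>0$ and $c$, there is a deterministic polynomial-time extractor on $n$ blocks of length $\mathrm{poly}(n)$ with negligible error against $(1-\delta)$-budget viruses of polynomial size and depth $n^c$.*

## 4 Applications of the Extractors

### 4.1 Extracting Nearly All the Entropy

**Corollary 1.** *Assume the hardness in row (a). For all constants $p<1$, $c$, $0<\gamma<1$ and $0<\delta<1-p$, there is a polynomial-time function from $N$ bits to $\lfloor(1-p-\delta)N\rfloor$ bits with the following property. For every partition into blocks of length at most $N^{1-\gamma}$ and every $c$-fast $p$-tampering virus, its output is negligibly close to uniform.*

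*Proof.* Call the first $\lceil(1-\delta/4)N\rceil$ bits the head. Given the flags, the min-entropy of the head is at least the number of its bits in unflagged blocks. By Hoeffding's inequality this is at least $(1-p-\delta/2)N$, except with probability $\exp(-\Omega(N^\gamma))$.

Apply Claim 1 with $\ell=\lceil N^{1-\gamma}\rceil$. Keep the steps $j$ for which $(j-1)\ell$ is at least the length of the head. There are $\Omega(N^\gamma)$ of them. Split them into $O(\lg^2N)$ equal stretches, and apply to each the extractor of Theorem 5(a), for a large enough depth exponent. By the restart property, the resulting bits are negligibly close to uniform given the head. Use them as the seed in Lemma 2, applied to the head with $\alpha=\delta/2$ and error $2^{-\lg^2N}$. ∎

### 4.2 Cryptography with Tamperable Randomness

**Corollary 2.** *Let $\mathsf{Ext}$ be an extractor with negligible error from Theorem 5, 6 or 7. Consider any experiment in which honest algorithms obtain each of polynomially many coins by applying $\mathsf{Ext}$ to new blocks. Before each draw, the code and state of the virus may be reset, within fixed size and depth bounds of the relevant class, as an arbitrary function of the past. Suppose that the blocks and the state of the virus affect the rest of the experiment only through the extracted bits. Then the rest of the experiment is at negligible statistical distance from an execution with uniform coins.*

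*Proof.* By the restart property, each coin has negligible bias given the entire past. Couple the coins one at a time with uniform bits and take a union bound. ∎

As in [4, 27], the virus has no channel to the outside other than its tampering. The corollary covers every primitive attacked in those papers, even when key generation is also tampered with.

### 4.3 Extraction from a Derandomization Assumption

**Corollary 3.** *Suppose some language in $\mathrm{DTIME}(2^{O(m)})$ requires circuits of size $2^{\Omega(m)}$ at all large lengths. Then for all $c$ and $\eta$, some polynomial-time extractor has error $n^{-c}$ against $c$-small online $\eta$-sources.*

*Proof.* By [23], there are $\beta>0$ and a function in $\mathrm{DTIME}(2^{O(m)})$ that circuits of size $2^{\beta m}$ cannot compute on $2/3$ of the inputs. Evaluating it on the first $O(c\lg n/\beta)$ of $n$ input bits gives the hardness in row (b). ∎

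## 5 Extractors Against Bounded Viruses

### 5.1 From Biasing to Computing: Proving Theorem 4

Let $h=\lg\frac1{1-\eta}\in(0,1]$. From any state, any $r$ consecutive future bits of the source take a given value with probability at most $2^{-hr}$. Implicit constants in this subsection depend only on $\eta$.

**Construction 1.** Let $r=\lceil\frac2h\lg(4M)\rceil$, $L=t2^r$ and $n=rM+kL+k$. Read the input in three parts: a matrix $A\in\mathbb F_2^{r\times M}$ column by column, a matrix $B\in\mathbb F_2^{k\times L}$ column by column, and a vector $y\in\mathbb F_2^k$. Set
$$K=\big(G(s^{\mathsf T}A)\big)_{s\in\mathbb F_2^r}\in\mathbb F_2^L,\qquad \mathsf{Ext}=y^{\mathsf T}BK.$$

We need two lemmas. In the first, $M$ and $r$ are arbitrary. Suppose the source, started from a given state, generates $M$ columns of $w\ge r$ bits each. A *run* $\pi$ is the sequence of states at the column boundaries, and $\Pr[\pi]$ is its probability. Let $A(\pi)$ be the matrix formed by the last $r$ bits of each column.

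**Lemma 5 (Steering).** *There is a randomized circuit $\mathsf{Steer}$, of size $S\cdot\mathrm{poly}(Mw)$ and depth $O(MwD)$, that takes the starting state, $s\in\mathbb F_2^r$ and $z\in\mathbb F_2^M$. It outputs either $\bot$ or a run $\pi$ with $s^{\mathsf T}A(\pi)=z$. For uniform $s$ and $z$, and $\lambda=2M2^{-hr/2}$:*

1. *Every run $\pi$ is output with probability at least $(1-\lambda)\Pr[\pi]$.*
2. *The pair $(s,\mathsf{Steer}(s,z))$ is within statistical distance $\lambda$ of $s$ together with an independent real run.*

*Proof.* For $j=1,\dots,M$, generate column $j$ from the current state in $r$ parallel independent trials. Continue from the first trial whose last $r$ bits $a$ satisfy $\langle s,a\rangle=z_j$. Output $\bot$ if there is none.

Fix a run $\pi$. Let $\beta_j(s)=\mathbb E(-1)^{\langle s,a\rangle}$ for a trial started from the state of $\pi$ before column $j$. By Parseval's identity, $\mathbb E_s\beta_j(s)^2$ is the collision probability of $a$, which is at most $2^{-hr}$. Hence $\mathbb E_s|\beta_j(s)|\le2^{-hr/2}$.

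Now also fix $s$. The run $\pi$ can be output only if $z=s^{\mathsf T}A(\pi)$, which has probability $2^{-M}$. For this $z$, a trial for column $j$ succeeds with some probability $q_j\le\bar q_j:=(1+|\beta_j(s)|)/2$. Steering multiplies the probability of the $j$-th transition of $\pi$ by
$$\sum_{i=0}^{r-1}(1-q_j)^i\ \ge\ \frac{1-(1-\bar q_j)^r}{\bar q_j}\ \ge\ 2(1-2^{-r})(1-|\beta_j(s)|).$$
Multiplying over $j$ gives
$$\Pr_z[\mathsf{Steer}(s,z)=\pi]\ge(1-e(s,\pi))\Pr[\pi],\qquad e(s,\pi)=M2^{-r}+\sum_j|\beta_j(s)|.$$
For every $\pi$ we have $\mathbb E_s\,e(s,\pi)\le\lambda$, which proves Part 1. The statistical distance in Part 2 is the total amount by which the steered probabilities fall short of the real ones. It is at most $\sum_\pi\Pr[\pi]\,\mathbb E_s\,e(s,\pi)\le\lambda$. ∎

**Lemma 6 (Few large coefficients).** *Suppose each bit of $Y\in\mathbb F_2^d$ takes each value with probability at least $\eta$, given the earlier bits. Then for every integer $q\ge2$,*
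$$\sum_a|\widehat Y(a)|^q\le\big(1+(1-\eta)^{q-1}\big)^d.$$

*Proof.* We use induction on $d$; the case $d=0$ is trivial. Let $p_b=\Pr[Y_1=b]\le1-\eta$. Fix $a'\in\mathbb F_2^{d-1}$, and let $u_b$ be the coefficient at $a'$ of the remaining bits given $Y_1=b$. Put $Q=p_0|u_0|^q+p_1|u_1|^q$.

The coefficients of $Y$ at $(0,a')$ and $(1,a')$ are $p_0u_0\pm p_1u_1$. One has absolute value $p_0|u_0|+p_1|u_1|$, whose $q$-th power is at most $Q$ by convexity. The other has absolute value at most $\max_bp_b|u_b|$, whose $q$-th power is at most $(1-\eta)^{q-1}Q$. Sum over $a'$ and apply the induction hypothesis to the two conditional distributions. ∎

*Proof of Theorem 4.* Fix an integer $q\ge2$ with $1+(1-\eta)^{q-1}\le2^{h/4}$, and set
$$\theta=\frac\varepsilon{12},\qquad d=\Big\lceil\frac4h\lg\frac{8L}{\theta^{q+1}}\Big\rceil,\qquad\rho=\theta^{q+1}2^{-hd/4}.$$
Both $2^d$ and $1/\rho$ are $\mathrm{poly}(L/\varepsilon)$, and $d\le k$ if $C$ is large enough. The choice of $d$ gives
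$$4L\,2^{-hd/2}\le\rho/2.\tag{1}$$

Let $\pi$ be the run of the first part. It determines $K$. Call $\pi$ *good* if $\mathsf{Ext}$ has bias at least $\varepsilon/2$ given $\pi$. By averaging, $\pi$ is good with probability at least $\varepsilon/2$. Let $B'$ consist of the last $d$ rows of $B$, and let $v=B'K$.

**Step 1: guessing $v$.** We describe a circuit $\mathsf{Guess}$ that receives the state after the second part. It runs all but the last $d$ steps of the third part, reaching a state $\tau$. Let $Y_\tau$ be the distribution of the remaining $d$ bits. The circuit draws $\lceil2(d+2)/\theta^2\rceil$ samples of $Y_\tau$ in parallel and estimates every $\widehat Y_\tau(a)$. It lists those $a$ whose estimate has absolute value at least $2\theta$. It outputs the $j$-th entry $g$ of the list, for a uniform positive integer $j\le\theta^{-q}2^{hd/4}$, and outputs $0$ if there is no such entry.

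Fix a good $\pi$ and let the second part be real. Given the history up to $\tau$, the output of $\mathsf{Ext}$ is a constant plus $\langle Y_\tau,v\rangle$. So $\mathbb E|\widehat Y_\tau(v)|\ge\varepsilon/2$, and $|\widehat Y_\tau(v)|\ge\varepsilon/4=3\theta$ with probability at least $\varepsilon/4$.

For every $\tau$, Hoeffding's inequality and a union bound show that all estimates are within $\theta$ with probability at least $1/2$. In that case the list contains every $a$ with $|\widehat Y_\tau(a)|\ge3\theta$, and only $a$ with $|\widehat Y_\tau(a)|\ge\theta$. By Lemma 6 it has at most $\theta^{-q}2^{hd/4}$ entries. Therefore
$$\Pr[g=v\mid\pi]\ge\frac\varepsilon4\cdot\frac12\cdot\theta^q2^{-hd/4}\ge\rho.\tag{2}$$

**Step 2: recovering $K$.** Define a predictor $P_\pi(z)$ for $z\in\mathbb F_2^L$. It picks a uniform $\alpha\in\mathbb F_2^d$ and generates the second part by $\mathsf{Steer}(\alpha,z)$, starting from the last state of $\pi$. It then runs $\mathsf{Guess}$ and outputs $\langle\alpha,g\rangle$. If steering fails it outputs 0.

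When steering succeeds, $\alpha^{\mathsf T}B'=z$, and so
$$(-1)^{P_\pi(z)+\langle z,K\rangle}=(-1)^{\langle\alpha,g+v\rangle}.$$
If the second part were real and $\alpha$ independent of it, the right side would have expectation $\Pr[g=v\mid\pi]$. By Part 2 of Lemma 5, with $(L,d)$ in place of $(M,r)$, steering on a uniform $z$ loses at most $4L2^{-hd/2}$ in this expectation, failures included. By (1) and (2), for every good $\pi$,
$$\mathbb E(-1)^{P_\pi(z)+\langle z,K\rangle}\ge\rho/2.$$
Lemma 1 now recovers $K$ from any good $\pi$ with probability $\Omega(\rho^2/L)$.

**Step 3: computing $G$.** On input $u\in\mathbb F_2^M$, pick a uniform $s\in\mathbb F_2^r$ and generate the first part as $\pi\leftarrow\mathsf{Steer}(s,u)$. Run Step 2 and output the entry indexed by $s$ of the recovered key. If the key is correct, this entry is $G(s^{\mathsf T}A)=G(u)$.

The choice of $r$ gives $\lambda\le1/2$ in Lemma 5. By Part 1, for uniform $u$ we obtain a good $\pi$ with probability at least $\varepsilon/4$. Step 2 depends only on $\pi$ and its own coins. The success probability is therefore $\Omega(\varepsilon\rho^2/L)\ge(\varepsilon/n)^C$.

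**Resources.** The circuit makes $\mathrm{poly}(n/\varepsilon)$ calls to the circuits $T_i$ and uses $S\cdot\mathrm{poly}(n/\varepsilon)$ other gates. The steering trials, the samples in Step 1 and the calls of Lemma 1 are each made in parallel. Thus every path meets each $T_i$ at most once. Selecting among trials adds depth $O(n)$ in total, and the remaining operations add depth $O(d+r)=O(n)$. The total depth is $O(nD)$. ∎

### 5.2 The Characterization: Proving Theorem 5

For the converse we apply the one-rejection sampling attack of [27] at a single position.

**Lemma 7.** *Let $f,g$ be $\pm1$-valued functions of $n$ uniform blocks, where $g$ has a circuit of size $S$ and depth $D$. There are $n$ $p$-tampering viruses of size $O(S)$ and depth $D+O(1)$ that, on average, change $\mathbb Ef$ by exactly $\frac p{2n}\mathrm{Cov}(f,g)$. In particular, if $|\mathbb Ef|\le\varepsilon$ under all viruses with these bounds, then $|\mathbb E[fg]|\le5n\varepsilon/p$ on uniform blocks.*

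*Proof.* Virus $i$ stores the history and acts only at block $i$. If that block is flagged, it evaluates $g$ on the history, the fresh block and a random continuation. It keeps the block if the result is $+1$, and otherwise replaces it by a new uniform block.

Let $g_i=\mathbb E[g\mid x_1,\dots,x_i]$. Relative to the uniform distribution, the resulting distribution has density
$$1-p+p\Big(\frac{1+g_i}2+\frac{1-g_{i-1}}2\Big)=1+\frac p2(g_i-g_{i-1}).$$
So $\mathbb Ef$ changes by $\frac p2\mathbb E[f\cdot(g_i-g_{i-1})]$, and these changes sum to $\frac p2\mathrm{Cov}(f,g)$. Under the last hypothesis each change is at most $2\varepsilon$ in absolute value. Hence $|\mathbb E[fg]|\le4n\varepsilon/p+\varepsilon$. ∎

*Proof of Theorem 5.* Statement 2 implies 3 by Claim 1. Statement 3 implies 1 by Lemma 7, since the extractor for exponent $c+2$ is itself hard for exponent $c$. It remains to derive 2 from 1.

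**Rows (a) and (b).** Apply Theorem 4 to $G=F^t$, where $F$ has $m$ input bits, $t=m^2$ and $k=m$. The extractor reads at most $m^a$ bits, for a constant $a$ depending only on $\eta$. On $n$ bits, take $m=\lfloor n^{1/a}\rfloor$ and ignore the unused bits.

Suppose a source of size $S$ and depth $D$ gives bias at least $\varepsilon=n^{-b}$ for infinitely many $n$. For large $n$, the conditions of Theorem 4 and of Lemma 4 with $\delta=1/m$ hold. We obtain a circuit of size $S\cdot\mathrm{poly}(n/\varepsilon)$ and depth $O(nD)$ that computes $F$ on a $1-1/m$ fraction of inputs.

In row (a) this circuit is $c'$-fast, where $c'$ depends only on $c$ and $\eta$, and not on $b$ or $S$. In row (b) we have $b=c$ and $S=n^c$, so it is $c'$-small for such a $c'$. Choosing $F$ mildly hard for exponent $c'$ gives a contradiction.

**Row (c).** Let $m=\lfloor\sqrt n\rfloor$. Strong hardness implies mild hardness. So row (b) gives an extractor $\mathsf{Ext}_0$ on $m$ bits with error $1/m$ against online $\eta$-sources of size $n^c$. Apply it to $m$ consecutive segments, obtaining $Z\in\{0,1\}^m$, and output $F(Z)$. The function $F$ is chosen below.

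For $u\in\{0,1\}^m$, define a random weight $W(u)$ as follows. For $j=1,\dots,m$, generate segment $j$ from the current state in $R=m^4$ independent trials. Let $R_j$ count the trials on which $\mathsf{Ext}_0$ outputs $u_j$, and continue from the first of these. Set $W(u)=\prod_j(2R_j/R)$, with $W(u)=0$ if some $R_j$ is zero.

Given any positive value of $R_j$, the selected trial is distributed as a trial conditioned on output $u_j$. Hence, for every function $\varphi$ of the end state,
$$\mathbb E\big[(R_j/R)\,\varphi(\text{selected trial})\big]=\mathbb E\big[\mathbf 1[\text{output is }u_j]\,\varphi(\text{a single trial})\big].$$
Induction on $j$ gives $\mathbb EW(u)=2^m\Pr[Z=u]$.

By the restart property, a trial succeeds with probability at most $\frac12+\frac1{2m}$. By Hoeffding's inequality, $W(u)\le(1+2/m)^m<8$ except with probability $me^{-m^2/2}$. Since $W(u)\le2^m$ always, replacing $W$ by $W'=\min(W,8)$ changes its expectation negligibly.

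Let $C(u)$ output 0 with probability $(1+W'(u)/8)/2$, and 1 otherwise. For uniform $u$,
$$\mathbb E(-1)^{C(u)+F(u)}=\tfrac18\,\mathbb E(-1)^{F(Z)}\pm\mathrm{negl}(m).$$
The circuit $C$ has size $m^{c'}$, where $c'$ depends only on $c$ and the running time of $\mathsf{Ext}_0$. Choose $F$ strongly hard for exponent $c'$. Then $F(Z)$ has negligible bias. ∎

### 5.3 Long Blocks: Proving Theorem 6

We first pass from worst-case to average-case hardness. The resulting function has an input longer than its depth bound, which is why we need long blocks.

**Lemma 8.** *If one-way functions exist and P is sequential, there are $\gamma>0$ and $\mathrm{poly}(m)$-time Boolean functions $F_m$ on $\mathrm{poly}(m)$ bits with the following property. Every polynomial-size circuit family of depth $m^\gamma$ errs on more than $1/4$ of the inputs of $F_m$, for all large $m$. Under the subexponential assumptions, this holds for size $2^{m^\gamma}$.*

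*Proof.* Take an efficiently constructible NAND circuit for the hard language $\Pi$ on $m$ bits. Let $\Phi$ be a pseudorandom function with $m$-bit keys and $(m+1)$-bit outputs. Give each wire $w$ a random mask $\mu_w\in\{0,1\}$ and random keys $k_w^0,k_w^1$.

The encoding of $x$ contains, for each input wire $w$, the pair $(k_w^e,e)$ with $e=x_w\oplus\mu_w$. For each gate with inputs $u,v$ and output $w$, and all $a,b\in\{0,1\}$, it contains the entry
$$\Phi_{k_u^a}(w,a,b,0)\oplus\Phi_{k_v^b}(w,a,b,1)\oplus(k_w^e,e),\qquad e=\mathrm{NAND}(a\oplus\mu_u,b\oplus\mu_v)\oplus\mu_w.$$
The pairs of $u$ and $v$ select and decrypt one entry, which gives a pair for $w$. This evaluation is defined on every string of the right length. Let $F_m$ return the bit of the pair obtained for the output wire. On an encoding of $x$, it returns $\Pi(x)\oplus\mu_{\rm out}$.

We claim that the encoding of any fixed $x$ is pseudorandom. Call the pairs, keys and entries used by the evaluation *active*. Go through the wires in topological order, and replace $\Phi$ under each inactive key by a random function. When we reach $w$, its inactive key is encrypted only in inactive entries of the gate producing $w$. Each of these is already masked by a random function at a point used nowhere else. So the key can be removed from those entries, and the security of $\Phi$ justifies the replacement.

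At the end, the inactive entries are independent and uniform. So are the active pairs. Each active entry is its own pair masked by a function of earlier active pairs. The whole string is therefore uniform, which proves the claim.

Suppose a circuit $C$ errs on at most $1/4$ of the inputs of $F_m$. Since $F_m$ is efficient, $C$ errs with probability at most $1/3$ on the encoding of any $x$. Then $C\oplus\mu_{\rm out}$ equals $\Pi(x)$ with probability at least $2/3$. The keys, masks and entries do not depend on $x$ and can be supplied as coins, so encoding takes constant depth. Take the majority of $O(m)$ copies and fix the coins. This decides $\Pi$ on all inputs with $O(\lg m)$ additional depth, a contradiction for small enough $\gamma$.

All losses in size and advantage are polynomial, so the subexponential statement follows in the same way. ∎

**Construction 2.** Let $G:\{0,1\}^M\to\{0,1\}^t$ and $L=kt$. The input has three parts, each of $k$ blocks of length $\max(M,L)$. The key $K\in\mathbb F_2^L$ lists the values of $G$ on the $M$-bit prefixes of the blocks of the first part. The rows of $B$ are the $L$-bit prefixes of the blocks of the second part. The vector $y$ consists of the first bits of the blocks of the third part. Output $y^{\mathsf T}BK$.

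**Claim 2.** *Suppose a $p$-tampering virus of size $S$ and depth $D$ gives Construction 2 bias at least $\varepsilon$, and $k\ge C\lg(L/\varepsilon)$ for a large enough $C=C(p)$. Then a circuit of size $S\cdot\mathrm{poly}(L/\varepsilon)$ and depth $O(kD)$ computes $G$ on an $(\varepsilon/L)^{O(1)}$ fraction of inputs.*

*Proof.* Follow the proof of Theorem 4 with $\eta=(1-p)/2$, so that $2^{-h}=(1+p)/2$. Let $\pi$ be the full history of the first part, including its flags. Step 1 is unchanged.

In Step 2, on input $z$, first draw the flags of the second part. Let $H$ be the set of unflagged positions among its last $d$ blocks. Choose $\alpha\in\mathbb F_2^d$ uniformly among the vectors supported on $H$. Draw the fresh blocks uniformly, subject, if $\alpha\ne0$, to the condition that the $L$-bit prefixes selected by $\alpha$ sum to $z$. Run the virus and $\mathsf{Guess}$, and output $\langle\alpha,g\rangle$.

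For uniform $z$, the fresh blocks are uniform and independent of the flags and of $\alpha$. So the execution is real, and given it, $\alpha$ is still uniform on the vectors supported on $H$. For good $\pi$, inequality (2) gives
$$\mathbb E(-1)^{\langle\alpha,g+v\rangle}=\Pr[g\text{ and }v\text{ agree on }H]\ge\rho.$$
We have $\alpha^{\mathsf T}B'=z$ unless $\alpha=0$, and $\Pr[\alpha=0]=\mathbb E2^{-|H|}=2^{-hd}$. By (1), the predictor has correlation at least $\rho-2\cdot2^{-hd}\ge\rho/2$, as before.

In Step 3, use the challenge as the prefix of the fresh block at a uniform position $i\le k$. The history $\pi$ is then real and independent of $i$. With probability at least $\varepsilon/2-p^k\ge\varepsilon/4$, it is good and has an unflagged block; here we used $p^k\le2^{-hd}\le\theta$. Given such a $\pi$, block $i$ is unflagged with probability at least $1/k$. Output the $i$-th entry of the recovered key. Every path of this circuit meets at most $3k$ steps of the virus, and the other operations add depth $O(k)$. ∎

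*Proof of Theorem 6.* **From 1 to 2.** Take $F_m$ from Lemma 8, with $m=\mathrm{poly}(\kappa)$ and $m^\gamma\ge\kappa^{c+2}$. Use Construction 2 with $G=F_m^\kappa$. Suppose the bias is inverse-polynomial for infinitely many $\kappa$. Since $k=\omega(\lg\kappa)$, Claim 2 applies. Together with Lemma 4 for $\delta=1/4$, it gives polynomial-size circuits of depth $O(\kappa^{c+1})$ that compute $F_m$ on $3/4$ of its inputs. This is a contradiction.

**From 2 to 1.** It suffices to find $\mathrm{poly}(\kappa)$-time functions $f_\kappa$ that, for all large $\kappa$, have no polynomial-size circuits of depth $\kappa/2$. Indeed, suppose $f_\kappa$ has at most $\kappa^a$ inputs. Evaluating $f_{\lfloor m^{1/a}\rfloor}$ on a prefix of an $m$-bit string then shows that P is sequential. By Lemma 7 with $g=f$, the extractor for $c=1$ is such a function.

**From 2 to 3.** Apply Corollary 2 to any CPA-secure scheme.

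**From 3 to 1.** Take the scheme for $c=1$, and let $n$ be the number of blocks it uses to encrypt. Define
$$f_\kappa(pk,a,x)=(-1)^{\langle a,\mathsf{Enc}_{pk}(1;x)\rangle}.$$
Suppose $f_\kappa$ has polynomial-size circuits of depth $\kappa/2$ for infinitely many $\kappa$. We attack as in [4, 27]. The adversary picks a uniform $a$. For plaintext 0 it does not tamper. For plaintext 1 it uses a random virus from Lemma 7, with $f=g=f_\kappa(pk,a,\cdot)$. It outputs the inner product of $a$ with the ciphertext.

By Parseval's identity, $\mathbb E_a\mathrm{Var}(f)$ is one minus the collision probability of $\mathsf{Enc}_{pk}(1)$. That probability is negligible on average over $pk$, since otherwise encrypting 1 and comparing would break the scheme. Without tampering, the adversary's output has negligibly different distributions under the two plaintexts. With tampering, its advantage is therefore $\Omega(p/n)-\mathrm{negl}(\kappa)$, a contradiction. So $f_\kappa$ has the hardness required above. ∎

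### 5.4 Chosen Positions: Proving Theorem 7

A budget virus can replace all of $y$, so we need several attempts at extraction. Each attempt will be hard even for circuits that can compute all the later ones.

**Construction 3.** Split the $n$ positions into $J=\lceil2/\delta\rceil$ consecutive intervals of nearly equal length. For large $n$, each has fewer than $\delta n$ positions. Let $k=n^3$, $t=10k$ and $L=nt$. For each $j\le J$, a function $G_j$ with $t$ output bits is chosen below.

- The string $K_j$ lists the values of $G_j$ on prefixes of the blocks before interval $j$, padded with zeros to $L$ bits.
- The rows of $Y_j$ are the $k$-bit prefixes of the blocks in interval $j$, padded with zero rows to $n$ rows.

Put $e_j=\mathsf{SR}(K_j,Y_j)$ and output $e_1\oplus\dots\oplus e_J$. The blocks are long enough to contain all these prefixes.

We choose $G_J,\dots,G_1$ in this order. Let $Z_j$ be a polynomial bound on the circuit size of $\mathsf{SR}$ and of $(e_{j+1},\dots,e_J)$. We require that no circuit of size $2^{2L}$ and depth $n(n^{c+1}+Z_j+L)$ computes $G_j$ on a $2^{-t/6}$ fraction of inputs. Since $2(7/8)^t\le2^{-t/6}$ for large $t$, Lemmas 4 and 8 show that $G_j=F_m^t$ works for a large enough $m=\mathrm{poly}(n)$. As $J$ is constant, the construction runs in polynomial time.

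*Proof of Theorem 7.* Suppose the bias is at least $\varepsilon=1/\mathrm{poly}(n)$ for infinitely many $n$. For $a<b$, let $I_{a,b}$ be the event that $a$ and $b$ are the first and last blocks the virus decides to keep. For some pair $(a,b)$,
$$\big|\mathbb E\big[\mathbf 1[I_{a,b}]\,(-1)^{e_1+\dots+e_J}\big]\big|\ge\varepsilon_1:=\varepsilon/n^2.\tag{3}$$
Let $j$ be the interval containing $b$. At least $\delta n$ blocks are kept, so $a$ lies in an earlier interval.

Modify the experiment so that the fresh blocks at $a$ and $b$ are always delivered, whatever the virus decides. Nothing changes on $I_{a,b}$, so (3) still holds. Let $\tau$ be the history before block $b$. For $K\in\{0,1\}^L$, define
$$W=\mathbf 1[I_{a,b}]\,(-1)^{e_{j+1}+\dots+e_J},\qquad\beta_\tau(K)=\mathbb E\big[W\,(-1)^{\mathsf{SR}(K,Y_j)}\mid\tau\big].$$
The history $\tau$ determines $e_1,\dots,e_{j-1}$ and $K_j$. So (3) gives $\mathbb E|\beta_\tau(K_j)|\ge\varepsilon_1$. Hence $|\beta_\tau(K_j)|\ge\varepsilon_1/2$ with probability at least $\varepsilon_1/2$.

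Let $\nu$ be the error in Lemma 3. Given any $\tau$, the row of $Y_j$ coming from block $b$ is uniform. Suppose that $2^k$ strings had $\beta_\tau(K)>\nu$, and let $X$ be uniform on them and independent of the execution. Since $|W|\le1$, we would have
$$\nu<\mathbb E\beta_\tau(X)\le\mathbb E_{Y_j}\big|\mathbb E_X(-1)^{\mathsf{SR}(X,Y_j)}\big|\le\nu.$$
The same argument applies to $-\beta_\tau$. Thus fewer than $2^{k+1}$ strings have $|\beta_\tau(K)|>\nu$.

We now compute $G_j$. Use the challenge as the prefix of block $a$, and run the modified experiment up to $\tau$. Generate $O(L/\varepsilon_1^2)$ continuations in parallel and compute $W$ for each. Use them to estimate $\beta_\tau(K)$ for all $K\in\{0,1\}^L$. With probability at least $1/2$, all estimates are within $\varepsilon_1/6$.

List the strings whose estimate has absolute value at least $\varepsilon_1/3$. For large $n$ we have $\varepsilon_1/6>\nu$. So, when the estimates are accurate, the list has fewer than $2^{k+1}$ entries, and it contains $K_j$ if $|\beta_\tau(K_j)|\ge\varepsilon_1/2$. Select an entry by a uniform index in $[2^{k+1}]$ and output its part corresponding to block $a$.

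This circuit succeeds with probability at least $\varepsilon_12^{-k-3}\ge2^{-t/6}$. It has size $2^L\mathrm{poly}(n)$ and depth $O(n^{c+1}+Z_j+L)$. This contradicts the choice of $G_j$. ∎

## 6 Open Questions

**Worst-case hardness for short blocks.** Theorem 6 uses long blocks because a garbled circuit is longer than its depth. Do one-way functions and worst-case depth lower bounds for P also suffice against bitwise tampering?

**Chosen positions.** Can Theorem 7 be proved from polynomial hardness? Does it have an analogue for single bits, when the virus replaces a small constant fraction of them?

**Efficiency.** Construction 1 evaluates the hard function on $M^{O(1/(1-p))}$ inputs. These evaluations can run in parallel, but it would be useful to know whether polylogarithmically many suffice.
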